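# Strongly Monotone Lipschitz Variational Inequalities on Rational Polyhedra as Strongly Monotone Complementarity Problems of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karush-Kuhn-Tucker conditions turn a variational inequality problem into a complementarity problem, but they destroy strong monotonicity. We show that this loss can be avoided on every rational polyhedron, however degenerate. If the mapping is strongly monotone and Lipschitz continuous with known constants, the problem is exactly equivalent to a strongly monotone complementarity problem of polynomial size. The new mapping is affine except for one evaluation of the original one. This yields a closed-form unconstrained merit function with a global error bound, whose constants may be exponentially large.

The main step is a general theorem. A family of continuous piecewise affine mappings has exact representations by positive definite linear complementarity problems, constructible in polynomial time, if and only if its pieces are rational of polynomial size and it can be evaluated in polynomial time. For integral pieces, the representation can be chosen to be a feedforward ReLU network. Finally, we show that formulations of our type need a Lipschitz bound on every compact convex set with more than one point. On a polytope, any size that serves for all Lipschitz bounds is at least half the extension complexity.

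**Key words.** Variational inequality problem, complementarity problem, strong monotonicity, piecewise affine mapping, global error bound, extension complexity.

**AMS subject classifications.** 90C33, 90C60, 49J40, 68Q25

**Abbreviated title.** Strongly monotone complementarity formulations

## 1. Introduction

Strongly monotone Lipschitz continuous complementarity problems have a very complete theory of merit functions. They can be solved by unconstrained minimization of closed-form functions that bound the error globally and, in the differentiable case, have no spurious stationary points [5, 15, 24]. This paper asks whether a strongly monotone variational inequality problem can be brought into that class without changing its solution.

Given a nonempty closed convex set $S\subseteq R^n$ and a mapping $F:R^n\to R^n$, the variational inequality problem (VIP) asks for $x\in S$ with

$$\langle F(x),y-x\rangle\ge 0\quad\text{for all } y\in S.$$

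The nonlinear complementarity problem (NCP) for $H:R^N\to R^N$ asks for $u$ with $0\le u\perp H(u)\ge0$. It is a linear complementarity problem (LCP) when $H$ is affine. We write $\mathcal F(\mu,L)$ for the class of mappings satisfying

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|$$

on $R^n$, where $0<\mu\le L$. For such mappings VIP has a unique solution.

Yamashita and Fukushima [25] obtained unconstrained merit functions with global error bounds for VIP by Moreau-Yosida regularization of gap functions. Their functions are hard to evaluate. In their concluding section they considered the alternative of passing to the Karush-Kuhn-Tucker (KKT) conditions and using a merit function for NCP. They observed that the Jacobian of the KKT mapping has a zero diagonal block, so that the error bounds for strongly monotone NCP do not apply.

Later work has gone around this obstacle in several ways. The D-gap function [16, 26] requires two projections onto $S$ at each evaluation, and closed-form functions are available for boxes [23]. Local error bounds for KKT systems can be obtained without strong monotonicity [10, 13]. Multiplier functions [6] and exponential stability of primal-dual dynamics [18] rest on linear independence of the constraints. The proximal method of multipliers [20] produces strongly monotone problems, but in general an infinite sequence of them. To our knowledge, no single exact strongly monotone formulation of polynomial size has been known for general linear constraints.

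The basic difficulty already appears for $F(x)=x-q$, where we must express the projection of $q$ onto $S$ through an LCP with a positive definite matrix. Here and below, positive definite matrices need not be symmetric. We call rational data $(M,D,g,C)$ a *representation* of a mapping $f$ if $M$ is positive definite and, for every real vector $q$,

$$f(q)=Cu(q),\qquad\text{where}\quad 0\le u(q)\perp Mu(q)+Dq+g\ge0. \tag{1}$$

The connection between LCP and piecewise affine mappings is classical [2]. Every continuous piecewise affine mapping is computed by a ReLU network [1], and such a network can be rescaled into a strongly monotone problem [19]. But the general size bounds grow with the number of pieces, which may be exponential. Hertrich and Sering [9] found networks of polynomial size for spanning trees and maximum flows, and left weighted matching open. The circuits of [3] solve quadratic programs at their fixed points, without a guarantee of strong monotonicity.

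We prove the following.

- A family of continuous piecewise affine mappings has representations constructible in polynomial time if and only if its pieces are rational of polynomial size and it can be evaluated in polynomial time (Theorem 2.1).
- If the pieces are also integral, a feedforward ReLU network of polynomial size suffices (Theorem 3.1). This covers the maximum weight of a matching.
- For a rational polyhedron and $F\in\mathcal F(\mu,L)$, VIP is equivalent to a strongly monotone NCP of polynomial size that uses $F$ once (Theorem 4.1). The number of variables does not depend on $\mu$ or $L$.
- For formulations of this type on polytopes, the extension complexity gives a lower bound on any size that serves for all $L$, and the Lipschitz bound cannot be dropped (Theorems 5.1 and 5.2).

The proof of Theorem 2.1 uses the decomposition of Frank and Tardos [4]. That procedure is discontinuous, whereas every quantity in (1) depends continuously on $q$. We run several continuous imitations of it and take their median, a device used for approximation by networks in [14]. To obtain exactness at every real point, we store bits at a variable scale and show that one explicit list of thresholds makes a majority of the imitations correct.

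## 2. Piecewise affine mappings as strongly monotone LCP

In this section, we characterize the mappings that have small representations. A mapping is *piecewise affine* if it is continuous and agrees at each point with one of finitely many affine mappings, called its pieces.

Consider a family of piecewise affine mappings $f_\omega:R^n\to R^{n'}$, indexed by binary strings $\omega$ that specify $n$ and $n'$. We call the family *polynomial* if

- the pieces are rational, and $n$, $n'$ and the encoding length of each piece are bounded by a polynomial in the length of $\omega$;
- $f_\omega(q)$ can be computed in polynomial time from $\omega$ and a rational vector $q$.

The number of pieces may be exponential.

We build representations from *programs*. A program is a sequence of instructions, each introducing new variables in one of two ways:

$$u=(\alpha)_+, \tag{2}$$

$$u_l=\Big(\alpha_l+\sum_{j=0}^{m-1}\pi_ju_j\Big)_+\quad(l=0,\dots,m-1),\qquad \pi_j=2^{j-m}. \tag{3}$$

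Here $t_+=\max\{t,0\}$, and $\alpha,\alpha_l$ are rational affine functions of the input and of earlier variables. Since $t=t_+-(-t)_+$, programs can form affine combinations, maxima and minima, and we may take their outputs to be linear in the variables. A program that uses only (2) is a feedforward ReLU network.

We begin with four lemmas.

**Lemma 2.1** *A program determines its variables uniquely for every input. A representation of its output can be constructed in time polynomial in the encoding length of the program.*

**Proof.** The equation $u=t_+$ is equivalent to $0\le u\perp u-t\ge0$. Thus a program is an LCP with a block lower triangular matrix. Multiplying rows by positive numbers does not change its solutions.

The diagonal block of (2) is $1$. After row $l$ of (3) is multiplied by $\pi_l$, its diagonal block is $\operatorname{diag}(\pi)-\pi\pi^T$. By the Cauchy-Schwarz inequality,

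$$\sum_l\pi_lu_l^2-\Big(\sum_l\pi_lu_l\Big)^2\ge\Big(1-\sum_l\pi_l\Big)\sum_l\pi_lu_l^2\ge4^{-m}\|u\|^2.$$

After a further scaling, every diagonal block is therefore strongly monotone with modulus $1$.

Let the integer $\Gamma\ge1$ bound the norms of the off-diagonal blocks, and put $\delta=1/(3\Gamma)$. Multiply block row $t$ by $\delta^{2t}$, and call the resulting matrix $M$. For a vector $u$ with blocks $u^t$, put $y_t=\delta^t\|u^t\|$. Then

$$\langle u,Mu\rangle\ge\sum_ty_t^2-\Gamma\sum_{s<t}\delta^{t-s}y_sy_t\ge\Big(1-\frac{\Gamma\delta}{1-\delta}\Big)\sum_ty_t^2\ge\frac12\sum_ty_t^2.$$

So $M$ is positive definite, with an explicit modulus, and the LCP has a unique solution. All the scaling factors have polynomial encoding length. □

A continuous function of $q$ cannot be a nonconstant bit. We say that a bit $\xi\in\{0,1\}$ is *held at scale* $h\ge0$ if the numbers $h$ and $\xi h$ are available to the program. An integer or rational number is held at scale $h$ if the bits of its encoding are. The number of bits is always fixed in advance.

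**Lemma 2.2** *Let $h>0$. Each of the following tasks is performed by a program that does not depend on the value of $h$ and can be constructed in polynomial time.*

*(a) Evaluate a given Boolean circuit on bits held at scale $h$, or transfer bits to an available scale $h'\in[0,h]$.*

*(b) Compute $ky$, where the integer $k$ is held at scale $h$ and $|y|\le\Gamma h$ for a given integer $\Gamma$.*

*(c) Compute $\rho h$, where the rational number $\rho$ is held at scale $h$.*

*(d) Given constants $P=2^p$ and rational $\theta\in(0,1/4]$, and an input $y$ with $|y|\le h$, produce at scale $h$ an integer $j$ with $|y/h-j/P|\le2/P$, provided that*

$$\frac{Py-ih}{h}\notin(\theta,2\theta)\quad\text{for all integers } i \text{ with } |i|\le P. \tag{4}$$

*These programs return zero when all their inputs, including $h$, are zero. Only (c) uses instruction (3).*

**Proof.** (a) Negation is $h-\xi h$, conjunction is $\min\{\xi h,\xi'h\}$, and $\xi h'=\min\{\xi h,h'\}$.

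(b) For a bit $\xi$ we have

$$\xi y=\max\{-\Gamma\xi h,\min\{y,\Gamma\xi h\}\}.$$

Apply this to the binary digits of $k_+$ and $(-k)_+$, and combine the results with the corresponding powers of two.

(c) Write $\rho=a/b$ with $1\le b\le2^m$. By (a), we obtain the binary digits $\xi_0,\dots,\xi_{m-1}$ of $2^m-b$. Use (3) with

$$\alpha_l=2^{-m}h-(1-\xi_l)h.$$

For $u_l=\xi_lh/b$ we have $2^{-m}h+\sum_j\pi_ju_j=h/b$, and

$$\big(h/b-(1-\xi_l)h\big)_+=\xi_lh/b.$$

Hence this vector is the unique solution of (3), and $h/b$ is available. Multiply it by $a$ using (b).

(d) Put $t=Py/h\in[-P,P]$. If the integer $i$ is held at scale $h$, then $ih$ is available, and so is

$$\min\Big\{h,\Big(\frac{Py-ih}{\theta}-h\Big)_+\Big\}.$$

This number is $h$ if $t\ge i+2\theta$ and $0$ if $t\le i+\theta$. Under (4), it is therefore a bit held at scale $h$.

Start with $j=-P$. For $l=p,p-1,\dots,0$, test $i=j+2^l$, and replace $j$ by $i$ if the bit is one. All tested integers satisfy $|i|\le P$. After the step with index $l$, we have $j\le t\le j+2^l+\theta$. The last step gives the assertion.

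None of these formulas has a constant term, so zero inputs give zero outputs. □

No single threshold satisfies (4) for all inputs. The next lemma supplies a list in which most thresholds are safe, whatever the input.

**Lemma 2.3** *Let $d,B$ be positive integers, and put*

$$\Gamma=d\cdot d!\,B^d,\qquad \theta_t=(4\Gamma^2)^{-t}\quad(t=1,\dots,2d^2+1).$$

*For every $z\in R^d$, at most $d^2$ of the intervals $(\theta_t,2\theta_t)$ contain a ratio*

$$|\langle a,z\rangle|\,/\,|\langle a',z\rangle|$$

*with $a,a'\in Z^d$, $\|a\|_\infty,\|a'\|_\infty\le B$ and $\langle a',z\rangle\neq0$.*

**Proof.** Consider only integer vectors with entries bounded by $B$. Choose $a_1,\dots,a_d$ successively, so that $a_i$ minimizes $|\langle a,z\rangle|$ among such vectors outside the span of $a_1,\dots,a_{i-1}$. The numbers $m_i=|\langle a_i,z\rangle|$ are nondecreasing.

Given $a\ne0$, let $i$ be the least index with $a\in\operatorname{span}\{a_1,\dots,a_i\}$. By Cramer's rule, the coordinates of $a$ in the basis $a_1,\dots,a_d$ are at most $d!B^d$ in absolute value. Together with the choice of $a_i$, this gives

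$$m_i\le|\langle a,z\rangle|\le\Gamma m_i.$$

Every positive ratio therefore lies in one of at most $d^2$ intervals

$$[\,m_i/(\Gamma m_j),\ \Gamma m_i/m_j\,],\qquad m_i,m_j>0.$$

Two points of such an interval differ by a factor of at most $\Gamma^2$. Points of two different intervals $(\theta_t,2\theta_t)$ differ by a factor greater than $2\Gamma^2$. So each interval of the first kind meets at most one of the second. □

Now let $f:R^n\to R$ belong to a polynomial family. Put $d=n+1$ and

$$\hat f(q,t)=t f(q/t)\qquad(t>0).$$

This function is continuous and has finitely many linear pieces. It is therefore Lipschitz continuous on the open half-space, and extends continuously to $t=0$.

By clearing denominators, we obtain from the size bound on the pieces an integer $U\ge1$ of polynomial encoding length with the following property. The difference of any two pieces of $\hat f$ is a multiple of $\langle a,\cdot\rangle$ for some $a$ in

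$$\mathcal A=\{a\in Z^d:\|a\|_1\le U\}.$$

The *cell* of a point $z$ with $z_d>0$ is the set of points at which all the forms in $\mathcal A$ have the same signs as at $z$. We need three facts.

First, $\hat f$ agrees with one linear piece on the closure of each cell. Indeed, a cell is convex and lies in the open half-space. On it, any two pieces either coincide or differ everywhere. Continuity and connectedness then give the claim.

Second, $w$ lies in the closure of the cell of $z$ whenever

$$\operatorname{sign}\langle a,w\rangle\in\{0,\operatorname{sign}\langle a,z\rangle\}\quad\text{for all }a\in\mathcal A, \tag{5}$$

because $w+\tau z$ belongs to the cell for every $\tau>0$.

Third, $\hat f(w)$ can be computed in polynomial time for every integer vector $w$ with $w_d\ge0$. This is clear if $w_d>0$. If $w_d=0$, let $e$ be the last unit vector. The points $(U+1)w+e$ and $(U+2)w+e$ lie in one cell, whose closure contains $w$. Hence

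$$\hat f(w)=\hat f((U+2)w+e)-\hat f((U+1)w+e).$$

We also use simultaneous diophantine approximation [12, Proposition 1.39]. Given rational $\alpha\in R^d$ and rational $\eta\in(0,1)$, one can find in polynomial time an integer $k$ and a vector $v\in Z^d$ such that

$$\|k\alpha-v\|_\infty\le\eta,\qquad 1\le k\le2^{d(d+1)/4}\eta^{-d}.$$

Put $K=2^{d^2}(4U)^d$ and $T=UK+1$, and let $P$ be the least power of two with $P\ge8UK$.

The following procedure is that of [4], with a rounding step added. Start from $r_1=\hat q=(q,1)$ and $w_0=0$. As long as $h_i=\|r_i\|_\infty$ is positive, perform stage $i$:

1. Take any $j_i\in Z^d$ with $\|r_i/h_i-j_i/P\|_\infty\le2/P$.
2. Apply simultaneous approximation to $j_i/P$ with $\eta=1/(4U)$, obtaining $k_i$ and $v_i$.
3. Set

$$r_{i+1}=k_ir_i-h_iv_i,\qquad w_i=Tw_{i-1}+v_i. \tag{6}$$

**Lemma 2.4** *The procedure stops after $s\le d$ stages, and $h_{i+1}\le h_i$ and $\|v_i\|_\infty\le k_i\le K$ at each stage. If $\ell$ is a piece that agrees with $\hat f$ on the cell of $\hat q$, then*

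$$\hat q=\sum_{i=1}^s\frac{h_i}{k_1\cdots k_i}\,v_i,\qquad \ell(v_i)=\hat f(w_i)-T\hat f(w_{i-1}). \tag{7}$$

*Consequently,*

$$f(q)=\sum_{i=1}^s\rho_ih_i,\qquad \rho_i=\frac{\hat f(w_i)-T\hat f(w_{i-1})}{k_1\cdots k_i}, \tag{8}$$

*and $\rho_i$ can be computed in polynomial time from $j_1,\dots,j_i$.*

**Proof.** We have $k_i\le K$ and

$$\frac{\|r_{i+1}\|_\infty}{h_i}=\Big\|k_i\frac{r_i}{h_i}-v_i\Big\|_\infty\le\frac1{4U}+\frac{2K}{P}\le\frac1{2U}. \tag{9}$$

This gives the bounds on $h_{i+1}$ and $v_i$. If a coordinate of $r_i$ equals $0$ or $\pm h_i$, the same coordinate of $k_ir_i/h_i-v_i$ is an integer, and so vanishes by (9). Thus the support of $r_i$ shrinks at each stage, and $s\le d$. Solving (6) for $r_i$ gives the first formula in (7).

Let $a\in\mathcal A$. By (6) and (9),

$$k_i\langle a,r_i\rangle=h_i\langle a,v_i\rangle+\langle a,r_{i+1}\rangle,\qquad |\langle a,r_{i+1}\rangle|\le h_i/2.$$

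It follows that $\langle a,\hat q\rangle$ has the sign of the first nonzero integer among $\langle a,v_1\rangle,\dots,\langle a,v_s\rangle$, and is zero if there is none.

Since $|\langle a,v_i\rangle|\le UK<T$, induction shows that $\langle a,w_i\rangle$ has the sign of the first nonzero integer among the first $i$ of these, and is zero if there is none. Hence $w_i$ satisfies (5) with $z=\hat q$, and $\hat f(w_i)=\ell(w_i)$. This proves the second formula in (7), and (8) follows by applying $\ell$ to the first.

Finally, $k_i$, $v_i$ and $w_i$ have polynomial encoding length and are computed in polynomial time from $j_1,\dots,j_i$. □

The point of (8) is that the coefficient of $h_i$ depends only on bits obtained at scales at least as large as $h_i$. We can now prove the main theorem of the section.

**Theorem 2.1** *A family of piecewise affine mappings $f_\omega$ is polynomial if and only if a representation (1) of $f_\omega$ can be constructed from $\omega$ in polynomial time.*

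**Proof.** Suppose first that such representations can be constructed. The pieces of $u(q)$ are obtained by inverting principal submatrices of $M$, so they have polynomial encoding length. Moreover, $u(q)$ minimizes the convex quadratic function $\langle u,Mu+Dq+g\rangle$ subject to $u\ge0$ and $Mu+Dq+g\ge0$. Rational convex quadratic programs can be solved exactly in polynomial time [11]. Hence the family is polynomial.

For the converse, it suffices by Lemma 2.1 to construct a program for each scalar component $f$. Put $B=2P(2K)^d$, and take the thresholds of Lemma 2.3. For each threshold $\theta$, build a program with $d$ stages that starts from $r_1=\hat q$. Stage $i$ does the following.

1. It computes $h_i=\|r_i\|_\infty$.
2. It applies Lemma 2.2(d) to the coordinates of $r_i$, to obtain $j_i$ at scale $h_i$.
3. It transfers $j_1,\dots,j_{i-1}$ to scale $h_i$, and evaluates a Boolean circuit for $k_i$, $v_i$ and $\rho_i$.
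4. It computes $r_{i+1}$ and $\rho_ih_i$ by Lemma 2.2(b) and (c).

The circuit is obtained in polynomial time by the usual simulation of a time-bounded algorithm. The output of the program is the sum of the $d$ numbers $\rho_ih_i$.

Fix $q\in R^n$. Call $\theta$ *good* if $(\theta,2\theta)$ contains none of the ratios in Lemma 2.3 for $z=\hat q$. We claim that the program of a good threshold carries out the procedure of Lemma 2.4.

Suppose that it has done so before stage $i$, and that $h_i>0$. Each $h_l$ is, up to sign, a coordinate of $r_l$. By (6) and the bounds in Lemma 2.4, the coordinates of $r_i$ and the number $h_i$ are therefore values at $\hat q$ of integer linear forms with coefficients bounded by $(2K)^{i-1}$. So the numerator and denominator in (4) are values of integer forms with coefficients bounded by $B$. Since $\theta$ is good, (4) holds. We also have $h_i\le h_l$ for $l<i$, so the earlier bits are transferred correctly. Thus stage $i$ is correct.

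Once $h_i=0$, the vector $r_i$ and all transferred bits are zero, and the remaining stages contribute zero. This proves the claim. By (8), the output for a good threshold is exactly $f(q)$.

For a threshold that is not good, the output is still some real number. At least $d^2+1$ of the $2d^2+1$ thresholds are good, so the median of all the outputs is $f(q)$. The median is computed by a sorting network of maxima and minima.

The number of instructions and the encoding lengths of all constants, including $1/\theta$, are polynomial. The whole program is constructed in polynomial time. □

## 3. Mappings with integral pieces

In this section, we specialize to pieces with integer coefficients. Instruction (3) was needed only for the division in (8), and in this case the division can be avoided.

**Theorem 3.1** *Suppose that all the pieces in a polynomial family have integer coefficients. Then a feedforward ReLU network that computes $f_\omega(q)$ for all real $q$ can be constructed in polynomial time. In particular, the matrix $M$ in (1) can be chosen triangular.*

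**Proof.** We keep the construction of Theorem 2.1 and change only the contribution of each stage to the output. Fix a good threshold, and define the lattices

$$\Lambda_0=Z^d,\qquad \Lambda_i=\{a\in Z^d:\langle a,v_1\rangle=\dots=\langle a,v_i\rangle=0\}.$$

For $a\in\Lambda_{i-1}$, (6) gives $\langle a,r_i\rangle=k_1\cdots k_{i-1}\langle a,\hat q\rangle$. Hence

$$|\langle a,\hat q\rangle|\le\|a\|_1h_i. \tag{10}$$

For a rational linear system, an integer solution, if there is one, and a basis of the integer solutions of the homogeneous system can be found in polynomial time [22, Chapter 5]. Thus, from $j_1,\dots,j_i$, we can compute a basis $\mathcal B_i$ of $\Lambda_i$ and a vector $c_i\in Z^d$ such that

$$\langle c_i,v_l\rangle=\ell(v_l)\qquad(l=1,\dots,i).$$

The right-hand sides are known by (7), and an integer solution exists because $\ell$ is integral. Let $c_0=0$, and let $\mathcal B_0$ be the standard basis.

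Assume that the numbers $\langle a,\hat q\rangle$, $a\in\mathcal B_{i-1}$, are available at the start of stage $i$. This is true for $i=1$. The vector $c_i-c_{i-1}$ and the members of $\mathcal B_i$ belong to $\Lambda_{i-1}$. A Boolean circuit at scale $h_i$ computes their integer coordinates in $\mathcal B_{i-1}$.

By (10), Lemma 2.2(b) applies with a constant $\Gamma$ of polynomial encoding length. It yields $\langle c_i-c_{i-1},\hat q\rangle$, which we take as the contribution of stage $i$. It also yields the numbers $\langle a,\hat q\rangle$, $a\in\mathcal B_i$, needed at the next stage.

Stages with $h_i=0$ contribute zero. The contributions therefore add up to $\langle c_s,\hat q\rangle$. By (7), $\hat q$ lies in the span of $v_1,\dots,v_s$, so this sum is $\ell(\hat q)=f(q)$. We finish by taking the median as before. Only instruction (2) has been used. □

**Corollary 3.1** *Consider a family of nonempty polytopes $S$ with vertices in $\{0,1\}^n$, over which linear functions can be optimized in polynomial time. Then $q\mapsto\max_{x\in S}\langle q,x\rangle$ is computed by a ReLU network of polynomial size, and the projection onto $S$ has a representation (1) of polynomial size.*

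**Proof.** The first assertion follows from Theorem 3.1. The pieces of the projection are the projections onto the affine hulls of the faces, and have polynomial encoding length. So does the projection of a rational point. It can therefore be found in polynomial time by the ellipsoid method followed by continued fraction rounding [7]. Now apply Theorem 2.1. □

The corollary applies to matching polytopes, and so settles the case of weighted matching left open in [9]. It contrasts with the exponential lower bounds for monotone and input-convex networks in [8].

## 4. VIP as strongly monotone NCP and global error bounds

We now return to VIP. Let

$$S=\{Ey+c:\ y\ge0,\ Ay\le b\}\ne\emptyset, \tag{11}$$

where $A,b,E,c$ are rational. By splitting free variables, any rational system of linear inequalities, or any rational linear image of its solution set, can be written in this way. We impose no rank condition or constraint qualification.

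For $z=(y,\nu)$ and $v\in R^n$, put

$$x(z)=Ey+c,\qquad G(z,v)=\begin{bmatrix}E^Tv+A^T\nu\\ b-Ay\end{bmatrix}.$$

By linear programming duality, $x$ solves VIP if and only if $x=x(z)$ for a solution of the KKT system

$$0\le z\perp G(z,F(x(z)))\ge0.$$

In particular, the set

$$\Sigma(q)=\{z:\ 0\le z\perp G(z,x(z)-q)\ge0\}$$

is nonempty, and $x(z)$ is the projection of $q$ onto $S$ for every $z\in\Sigma(q)$.

**Lemma 4.1** *The set $\Sigma(q)$ has a unique element $Z(q)$ of least norm. The mappings $Z$, indexed by $(A,b,E,c)$, form a polynomial family of piecewise affine mappings.*

**Proof.** Fix $z=(y,\nu)\in\Sigma(q)$. For any $z'=(y',\nu')$ we have

$$\langle z',G(z',v)\rangle=\langle Ey',v\rangle+\langle b,\nu'\rangle.$$

Since the projection is unique, it follows that

$$\Sigma(q)=\{z'\ge0:\ G(z',x(z)-q)\ge0,\ Ey'=Ey,\ \langle b,\nu'\rangle=\langle b,\nu\rangle\}. \tag{12}$$

This is a polyhedron $\{z':Wz'\ge\gamma(q,z)\}$, where $W$ is a fixed matrix and $\gamma$ is affine. It has a unique element of least norm. Moreover, $z=Z(q)$ if and only if, for some $\zeta$,

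$$0\le z\perp G(z,x(z)-q)\ge0,\qquad z=W^T\zeta,\qquad 0\le\zeta\perp Wz-\gamma(q,z)\ge0.$$

Prescribe which member of each complementary pair vanishes. This expresses the graph of $Z$ as a finite union of projections of rational polyhedra, each described by a system of polynomial encoding length.

Each of these projections is a polyhedron contained in a graph, so it is the graph of an affine mapping on a polyhedron. The domains form a finite closed cover of $R^n$. Hence $Z$ is continuous, and the full-dimensional domains already cover $R^n$.

A rational polyhedron is generated by points and rays of polynomial encoding length [22, Chapter 10]. For each full-dimensional domain, we can therefore find $n+1$ points of the graph that have polynomial encoding length and affinely independent $q$-components. So the corresponding piece has polynomial encoding length.

For rational $q$, a point of $\Sigma(q)$ is found by solving a convex quadratic program and a linear program. A second convex quadratic program, over (12), gives $Z(q)$. All this takes polynomial time [11]. □

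By Theorem 2.1, we can construct a representation $(M,D,g,C)$ of $Z$ in polynomial time. Multiplying $M,D,g$ by a positive integer of polynomial encoding length, we arrange that

$$\langle u,Mu\rangle\ge(1+\|C\|^2)\|u\|^2\quad\text{for all }u. \tag{13}$$

For $\varepsilon>0$, define

$$H(z,u)=\begin{bmatrix}G(z,F(x))+\varepsilon(z-Cu)\\ \varepsilon\big(Mu+D(x-F(x))+g\big)\end{bmatrix},\qquad x=x(z). \tag{14}$$

The first block is the KKT mapping with a proximal term. The second block determines the center of that term.

**Theorem 4.1** *Let $S$ be given by (11). The matrices and vectors in (14) are constructed in polynomial time from $(A,b,E,c)$ alone. Let $F\in\mathcal F(\mu,L)$, and let $\varepsilon>0$ satisfy*

$$\varepsilon(1+L)^2\|D\|^2\le2\mu.$$

*Then $H$ is Lipschitz continuous and strongly monotone with modulus $\varepsilon/2$ on the whole space. If $(z^*,u^*)$ is the unique solution of the NCP for $H$, then $x(z^*)$ is the solution of VIP and $z^*$ satisfies its KKT system.*

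**Proof.** The construction has been described, and Lipschitz continuity is clear. Let $\Delta$ denote the difference of a quantity at two points. The terms containing $A$ cancel, so

$$\langle\Delta G,\Delta z\rangle=\langle\Delta F,\Delta x\rangle\ge\mu\|\Delta x\|^2.$$

We also have

$$|\langle C\Delta u,\Delta z\rangle|\le\tfrac12\|\Delta z\|^2+\tfrac12\|C\|^2\|\Delta u\|^2$$

and

$$|\langle D(\Delta x-\Delta F),\Delta u\rangle|\le\tfrac12\|\Delta u\|^2+\tfrac12(1+L)^2\|D\|^2\|\Delta x\|^2.$$

Together with (13), these inequalities give

$$\langle\Delta H,(\Delta z,\Delta u)\rangle\ge\Big(\mu-\frac\varepsilon2(1+L)^2\|D\|^2\Big)\|\Delta x\|^2+\frac\varepsilon2\big(\|\Delta z\|^2+\|\Delta u\|^2\big).$$

This proves strong monotonicity.

Let $x^*$ solve VIP, and put $q^*=x^*-F(x^*)$. Then $x^*$ is the projection of $q^*$ onto $S$. Set $z^*=Z(q^*)$ and $u^*=u(q^*)$. We have

$$x(z^*)=x^*,\qquad z^*=Cu^*,\qquad F(x^*)=x(z^*)-q^*.$$

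The proximal term in (14) vanishes at this point. The complementarity conditions for the first block hold because $z^*\in\Sigma(q^*)$, and they are the KKT system of VIP. Those for the second block hold by (1). Thus $(z^*,u^*)$ solves the NCP, and it is the only solution by strong monotonicity. □

The theory of merit functions for NCP now applies directly. With $w=(z,u)$, consider the Fischer-Burmeister merit function

$$\Theta(w)=\sum_i\varphi(w_i,H_i(w))^2,\qquad\varphi(a,b)=\sqrt{a^2+b^2}-a-b.$$

It requires one value of $F$ and polynomially many elementary operations. No projection or other subproblem is involved.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, there are positive constants $c_1,c_2$, depending only on the data in (14), $\varepsilon$ and $L$, such that*

$$c_1\|w-w^*\|^2\le\Theta(w)\le c_2\|w-w^*\|^2\quad\text{for all }w,$$

*where $w^*=(z^*,u^*)$. In particular, $\|x(z)-x^*\|\le\|E\|\sqrt{\Theta(w)/c_1}$. If $F$ is continuously differentiable, then so is $\Theta$, and $w^*$ is its only stationary point.*

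**Proof.** Let $L_H$ be a Lipschitz constant of $H$, and put $r(w)=\|\min\{w,H(w)\}\|$. The error bound of Pang [15] and the Lipschitz continuity of $r$ give

$$\frac{\varepsilon}{2(1+L_H)}\|w-w^*\|\le r(w)\le(2+L_H)\|w-w^*\|.$$

By [24],

$$(2-\sqrt2)\,|\min\{a,b\}|\le|\varphi(a,b)|\le(2+\sqrt2)\,|\min\{a,b\}|.$$

This proves the inequalities. For a continuously differentiable monotone $H$, the function $\Theta$ is continuously differentiable and each of its stationary points solves the NCP [5]. □

## 5. Limits of complementarity formulations

Theorem 4.1 uses an explicit description (11) of $S$ and a bound on the Lipschitz constant. In this section, we show that neither can be removed for formulations of the same type.

A *formulation of size $N$* for a set $S$ and a class of strongly monotone mappings consists of real data $(M,D,g,C,c)$, independent of $F$, with the following property. For every $F$ in the class, the NCP for

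$$H_F(u)=Mu+DF(Cu+c)+g,\qquad u\in R^N, \tag{15}$$

is solvable, and $Cu+c$ solves VIP for each of its solutions $u$. The formulation is *monotone*, or *strongly monotone*, if every $H_F$ is. The mapping (14) has the form (15).

Throughout the section, $S$ has more than one point. Then $C\ne0$ and $D\ne0$, since every point of $S$ is the solution for some translate of the identity.

Suppose that $x\in S$ minimizes $\langle v,\cdot\rangle$ over $S$. Applying the formulation to $F(y)=v+y-x$, we obtain a vector $u$ with

$$Cu+c=x,\qquad 0\le u\perp w\ge0,\qquad w=Mu+Dv+g.$$

We call $(u,w)$ a *lift* of $(x,v)$.

**Lemma 5.1** *For a monotone formulation for $\mathcal F(1,L)$ with $L>2$, there is $\alpha>0$ such that*

$$\langle u,Mu+Dv\rangle\ge\alpha\langle v-Cu,\ Cu-v/L\rangle\quad\text{for all }u,v. \tag{16}$$

**Proof.** Put $x=Cu$ and $\rho=(L+1)/2$. The inner product on the right is nonnegative exactly when $\|v-\rho x\|\le(\rho-1)\|x\|$. In that case $v=Jx$ for a matrix $J$ with $\|J-\rho I\|\le\rho-1$. The linear mapping $J$ belongs to $\mathcal F(1,L)$, so monotonicity of $H_J$ gives $\langle u,Mu+Dv\rangle\ge0$.

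The inner product on the right is positive when $v=2Cu\ne0$. The S-lemma [17] states that if a quadratic form $Q_1$ is nonnegative wherever a form $Q_2$ is, and $Q_2$ is positive somewhere, then $Q_1\ge\alpha Q_2$ for some $\alpha\ge0$. This gives (16). The value $\alpha=0$ would force $D=0$. □

The *extension complexity* $\operatorname{xc}(S)$ of a polytope is the least number of facets of a polytope that has $S$ as an affine image. Its *slack matrix* lists the slack of each facet inequality at each vertex. By the theorem of Yannakakis [27], $\operatorname{xc}(S)$ is the least number of nonnegative matrices of rank one whose sum is the slack matrix.

**Theorem 5.1** *Let $S$ be a polytope with more than one point. If, for every $L>2$, there is a monotone formulation of size at most $N$ for $\mathcal F(1,L)$, then $N\ge\operatorname{xc}(S)/2$.*

**Proof.** Fix $L$. By Lemma 5.1, the quadratic form

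$$Q(u,v)=\alpha^{-1}\langle u,Mu+Dv\rangle-\langle v-Cu,Cu-v/L\rangle$$

is positive semidefinite. Let $(u,w)$ and $(u',w')$ be lifts of $(x,v)$ and $(x',v')$. By complementarity, $\langle\Delta u,\Delta w\rangle=-\langle u,w'\rangle-\langle u',w\rangle$. Hence

$$\frac{\langle u,w'\rangle+\langle u',w\rangle}{\alpha}+Q(\Delta u,\Delta v)=\|\Delta x\|^2+\frac{\|\Delta v\|^2}{L}-\Big(1+\frac1L\Big)\langle\Delta x,\Delta v\rangle. \tag{17}$$

Both terms on the left are nonnegative.

Let $x_j$ be the vertices of $S$, and let $\delta$ be its diameter. For each facet $i$, choose a point $y_i$ on it and a unit inner normal $a_i$. The slack matrix has entries $s_{ij}=\langle a_i,x_j-y_i\rangle$. Fix one lift of each of the pairs

$$(x_j,0),\qquad(y_i,0),\qquad(y_i,\sqrt L\,a_i).$$

By (17), the value of $Q$ is at most $\delta^2$ between the first and second lifts, and at most $1$ between the second and third. Since $\sqrt Q$ is a seminorm, the value of $Q$ between the first and third is at most $(1+\delta)^2$.

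Denote the first and third lifts by $(u_j,w_j)$ and $(u_i',w_i')$. Applying (17) to them gives

$$\left|\frac{\langle u_j,w_i'\rangle+\langle u_i',w_j\rangle}{\alpha(1+1/L)\sqrt L}-s_{ij}\right|\le\frac{(1+\delta)^2}{\sqrt L}.$$

The quotients on the left form a sum of at most $2N$ nonnegative matrices of rank at most one. Each summand is bounded entrywise by the sum. So we may let $L\to\infty$ along a subsequence on which all the summands converge. Their limits are nonnegative, have rank at most one, and add up to the slack matrix. □

The perfect matching polytope of a complete graph has extension complexity exponential in the number of nodes [21]. Thus its projection mapping has a representation of polynomial size by Corollary 3.1, while no polynomial size serves for VIP on it for all $L$.

**Theorem 5.2** *Let $S$ be a compact convex set with more than one point. There is no strongly monotone formulation, of any size, for the class $\bigcup_{L\ge1}\mathcal F(1,L)$.*

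**Proof.** Suppose that there is one. For each $L\ge4$, (16) holds with some $\alpha_L>0$. Taking $v=2Cu\ne0$ shows that the numbers $\alpha_L$ are bounded. Passing to a limit as $L\to\infty$, we obtain $\alpha\ge0$ with

$$\langle u,Mu+Dv\rangle\ge\alpha\langle v-Cu,Cu\rangle\quad\text{for all }u,v.$$

Both sides are affine in $v$, so $D^T=\alpha C$.

Consider lifts of $(x,v)$ and $(x,v')$ with the same $x$. Then $C\Delta u=0$, and hence $D^T\Delta u=0$. By complementarity,

$$0\ge\langle\Delta u,\Delta w\rangle=\langle\Delta u,(M+DC)\Delta u\rangle.$$

The matrix $M+DC$ is positive definite, because the identity belongs to the class. Thus $\Delta u=0$.

Now take any $v\in R^n$, and let $x$ minimize $\langle v,\cdot\rangle$ over $S$. The lifts of $(x,tv)$, $t>0$, all have the same $u$. Hence $Mu+tDv+g\ge0$ for all $t>0$, and so $Dv\ge0$. Since $v$ is arbitrary, $D=0$, a contradiction. □

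## 6. Concluding remarks

For rational linear constraints and a known Lipschitz bound, the loss of strong monotonicity observed in [25] can be repaired with polynomially many additional variables. Theorem 5.2 shows that the merit functions of [25] keep one advantage. They give error bounds without Lipschitz continuity, and on a nontrivial compact set no strongly monotone formulation (15) covers that generality.

Our results concern exactness and size. The polynomials are of high degree, and the scalings in Lemma 2.1 and (14) may make the constants in Corollary 4.1 exponential in the input length. We therefore do not claim a faster method for solving VIP.

Three questions remain open. The first is whether formulations of polynomial size can also be well conditioned. The second is whether their number of variables can be bounded by a polynomial in the dimensions of $A$ and $E$ alone, which would match Theorem 5.1 up to a polynomial. The third concerns nonlinear convex constraints, for which we have no counterpart of the Lipschitz continuous selection in Lemma 4.1.
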